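# Spectrum Assignment and Finite Termination of Suitably Ordered Multisplitting Generalized USAOR Methods

Claude

*Autonomous unpublished manuscript*

The generalized USAOR (GUSAOR) method gives each unknown two relaxed parameters. Zhang, Li, Gu, and Liu (2014) studied its multisplitting versions for $H$-matrices and asked for the optimal parameters. We show that, after a suitable ordering of the equations and unknowns, the optimal spectral radius is zero for every real nonsingular matrix. There are positive parameters for which the stationary method with the standard splitting solves a system of order $n$ in $n$ iterations, in exact arithmetic. More generally, consider an irreducible nonsingular matrix with nonzero diagonal and a multisplitting that satisfies a shortest-path condition. If the forward acceleration parameter differs from 0 and 1 and the backward one avoids a finite set, then the synchronous iteration matrix can be given any real monic characteristic polynomial of degree $n$. With parameters of both signs, the same holds for two weighted Jacobi steps when certain minors are nonzero, which covers irreducible $M$-matrices with symmetric pattern. The parameters can be large, and no numerical stability is claimed.

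## 1. Introduction

Consider the linear system

$$Ax=b, \tag{1}$$

in which $A$ is real, nonsingular, and of order $n$. Matrix multisplitting methods for (1) go back to O'Leary and White [1]. Frommer and Mayer [2] studied relaxed versions, and Bru et al. [3] described chaotic ones. Song [4] analyzed the generalized AOR method, in which every unknown has its own relaxed parameter. Zhang et al. [5] combined these ideas with a forward and a backward sweep and obtained the multisplitting GUSAOR methods.

Suppose that the diagonal of $A$ has no zero, and scale the rows so that $A=I-B$, where $B=(b_{ij})$ has zero diagonal. As in [5], a multisplitting is given by triples $(L_l,U_l,E_l)$, $l=1,\dots,s$, such that

$$B=L_l+U_l,\qquad |B|=|L_l|+|U_l|,\qquad \sum_{l=1}^sE_l=I. \tag{2}$$

Here $L_l$ is strictly lower triangular and $E_l$ is nonnegative and diagonal. The *standard splitting* has $s=1$ and a strictly upper triangular $U$.

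Let $\alpha,\beta$ be real, and let $\phi=\operatorname{diag}(\phi_1,\dots,\phi_n)$ and $\psi=\operatorname{diag}(\psi_1,\dots,\psi_n)$, with every $I-\beta\psi U_l$ nonsingular. One GUSAOR iteration is

$$\begin{aligned}
y_l&=x^{(k)}+(I-\alpha\phi L_l)^{-1}\phi\,(b-Ax^{(k)}),\\
z_l&=y_l+(I-\beta\psi U_l)^{-1}\psi\,(b-Ay_l),\\
x^{(k+1)}&=\sum_{l=1}^sE_lz_l.
\end{aligned} \tag{3}$$

It multiplies the error by

$$H=\sum_{l=1}^sE_lG_lF_l,\qquad F_l=I-(I-\alpha\phi L_l)^{-1}\phi A,\qquad G_l=I-(I-\beta\psi U_l)^{-1}\psi A. \tag{4}$$

For $H$-matrices, Zhang et al. [5] gave the convergence region $0\le\alpha,\beta\le1$, $0<\phi_i,\psi_i<2/(1+\rho(|B|))$. They left open how the parameters should be chosen optimally.

The closest earlier results concern a single diagonal matrix. Fisher and Fuller [6] showed that a real diagonal $\phi$ with $\rho(I-\phi A)<1$ exists if the leading principal minors of $A$ are nonzero. Friedland [7] proved that a *complex* diagonal $\phi$ can give $\phi A$ any spectrum if all principal minors are nonzero. This fails over the reals: for symmetric positive definite $A$, the matrix $\phi A$ is diagonalizable with real eigenvalues. Ishiwata and Muroya [8] obtained spectral radius zero for SOR with one parameter per unknown when $A$ is tridiagonal. Cycles of scalar Jacobi weights lead instead to Chebyshev polynomials; see Adsuara et al. [9].

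We prove that two real diagonal matrices are enough, without dominance, symmetry, or any condition on proper minors. For irreducible $A$ and a rooted multisplitting (Definition 3), $H$ can have any real monic characteristic polynomial of degree $n$, provided that $\alpha\notin\{0,1\}$ and $\beta$ avoids a finite set (Theorem 9). Consequently, every real nonsingular system can be ordered so that the standard splitting gives $H^n=0$ for some positive $\phi_i,\psi_i$ and some $0<\alpha,\beta<1$ (Theorem 16).

The idea is that $H$ depends on $\phi_1$ only through a term $\phi_1va^T$ of rank one. We choose the other parameters so that $v$ vanishes. A small change of $\psi$, magnified by a large $\phi_1$, then makes $\phi_1v$ an arbitrary vector, and classical pole assignment applies. Linearizing near a degenerate feedback in this way is due to Wang [10]; see also Rosenthal et al. [11]. Their theorems concern generic systems and full feedback matrices. The main work here is to find a suitable degenerate point for every irreducible nonsingular matrix, using only diagonal parameters.

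*Remark 1.* Scheme (3) is Algorithm 5 of [5] with one inner iteration. For the standard splitting, it is the generalized AOR method if $\psi=0$ and the generalized unsymmetric SOR method if $\alpha=\beta=1$. For $\alpha=\beta=0$ it consists of two weighted Jacobi steps. All results below concern this synchronous, stationary scheme.

Section 2 contains notation and preliminary lemmas. Section 3 proves the spectrum assignment theorems. Section 4 gives an algorithm for the parameters and derives finite termination. Section 5 presents examples, and Section 6 concludes.

## 2. Notation and Preliminaries

Absolute values and inequalities of matrices are entrywise, $\rho(\cdot)$ is the spectral radius, and $e_1,\dots,e_n$ are the unit vectors. The submatrix of $A$ with rows $R$ and columns $J$ is $A[R,J]$. For a vector $x$, we write $x'=(x_2,\dots,x_n)^T$. The set of real monic polynomials of degree $n$ is $\mathcal P_n$. A property holds for *almost every* value of a parameter if it holds outside the zero set of a nonzero polynomial.

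For $n\ge2$ we write

$$A=\begin{pmatrix}1&f^T\\ g&A_{22}\end{pmatrix},\qquad a^T=e_1^TA=(1,f^T),\qquad S=A_{22}-gf^T. \tag{5}$$

Note that $\det S=\det A\ne0$.

**Definition 2** (see [12]). The matrix $A=I-B$ is an *$H$-matrix* if $|B|h<h$ for some vector $h>0$. It is an *$M$-matrix* if, in addition, $B\ge0$.

The graph of $A$ has an arc $j\to i$ whenever $b_{ji}\ne0$. If $A$ is irreducible, the *level* $d(j)$ is the length of a shortest path from $j$ to 1. Thus $a_{ji}\ne0$ implies $d(i)\ge d(j)-1$. For a matrix $C$, let $C^\flat$ retain the entries $c_{ji}$ with $d(i)=d(j)-1$ and have zeros elsewhere.

**Definition 3.** A multisplitting (2) of an irreducible matrix is called

1. *rooted* if, for every $j\ge2$, there is an $l$ with $(E_l)_{jj}>0$ such that some shortest path from $j$ to 1 uses only nonzero entries of $L_l$;
2. *graded* if $U_l^\flat=0$ for every $l$.

A graded multisplitting is rooted. The standard splitting is graded if $d(1)\le d(2)\le\dots\le d(n)$, and a breadth-first search numbers any irreducible matrix in this way. The standard splitting of the five-point Laplacian on a rectangle, in lexicographic order, is also graded.

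For a matrix $N$ of order $m$ and a row vector $c^T$, let $\mathcal O(N,c^T)$ have the rows $c^T,c^TN,\dots,c^TN^{m-1}$. The pair $(N,c^T)$ is *observable* if this matrix is nonsingular. The next lemma states the Hautus test and Ackermann's formula.

**Lemma 4** (see [13]). *The pair $(N,c^T)$ is observable if and only if no complex eigenvector $x$ of $N$ satisfies $c^Tx=0$. In that case, for every monic polynomial $p$ of degree $m$, the matrix $N-kc^T$ has characteristic polynomial $p$, where*

$$k=p(N)\,\mathcal O(N,c^T)^{-1}e_m. \tag{6}$$

**Lemma 5.** *Let $A$ be irreducible and nonsingular, with $n\ge2$. Then $(WS,f^T)$ is observable for almost every $W=\operatorname{diag}(w_2,\dots,w_n)$.*

*Proof.* The determinant of $\mathcal O(WS,f^T)$ is a polynomial in $W$, so it suffices to find one complex $W$ at which it is nonzero.

Suppose that $W$ is nonsingular and the pair is not observable. By Lemma 4, there are $y\ne0$ and $\mu$ with $WSy=\mu y$ and $f^Ty=0$. Since $WS$ is nonsingular, $\mu\neq0$. Put $x=(0,y^T)^T$, and let $J\subseteq\{2,\dots,n\}$ be its support. Then $(Ax)_1=0$ and $(Ax)'=Sy=\mu W^{-1}y$. Hence

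$$(Ax)_i=0\quad(i\notin J),\qquad w_i=\frac{\mu x_i}{(Ax)_i}\quad(i\in J).$$

Irreducibility gives $A[J^c,J]\ne0$. The first set of equations therefore confines $x$ to a subspace of dimension at most $|J|-1$, which depends only on $A$ and $J$.

The matrix $W$ is determined by the line through $x$, the number $\mu$, and the $n-1-|J|$ entries $w_i$ with $i\notin J$. These amount to at most

$$(|J|-2)+1+(n-1-|J|)=n-2$$

complex parameters. There are finitely many sets $J$. So the nonsingular $W$ that fail lie in finitely many rational images of spaces of dimension at most $n-2$, and they have measure zero in $\mathbb C^{n-1}$. $\square$

## 3. Spectrum Assignment for Multisplitting GUSAOR Methods

Let $\phi^0$, $F_l^0$, and $H^0$ denote $\phi$, $F_l$, and $H$ with $\phi_1$ replaced by zero. Define

$$\xi^l=(I-\alpha\phi^0L_l)^{-1}e_1,\qquad v=\sum_{l=1}^sE_lG_l\xi^l. \tag{7}$$

The first row of $L_l$ vanishes, so $\phi L_l=\phi^0L_l$ and $F_l=F_l^0-\phi_1\xi^la^T$. Therefore

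$$H=H^0-\phi_1va^T, \tag{8}$$

where neither $H^0$ nor $v$ depends on $\phi_1$.

**Definition 6.** Fix $\alpha$ and $\beta$. A real pair $(\phi^0,\psi)$ is a *base point* if

1. all $I-\beta\psi U_l$ are nonsingular and $v=0$;
2. the Jacobian matrix of $v$ with respect to $(\psi_1,\dots,\psi_n)$ is nonsingular;
3. $(H^0,a^T)$ is observable.

**Lemma 7.** *Let $(\phi^0,\psi^*)$ be a base point and let $p\in\mathcal P_n$. For every sufficiently small $\tau>0$, there is a real diagonal $\psi=\psi^*+O(\tau)$ such that $H$, with $\phi_1=1/\tau$, has characteristic polynomial $p$.*

*Proof.* Keep $\phi^0$ fixed. By the inverse function theorem, there is an analytic map $\Psi$, defined near $0\in\mathbb R^n$, with $\Psi(0)=\psi^*$ and $v(\Psi(u))=u$. Put

$$N(u)=H^0(\Psi(u)),\qquad K(u)=p(N(u))\,\mathcal O(N(u),a^T)^{-1}e_n. \tag{9}$$

By observability, $K$ is analytic near 0. For small $\tau$, the map $u\mapsto\tau K(u)$ is therefore a contraction of a fixed closed ball about 0 into itself. Its fixed point satisfies $u=O(\tau)$.

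Take $\psi=\Psi(u)$ and $\phi_1=1/\tau$. Then (8) gives $H=N(u)-K(u)a^T$, and Lemma 4 applies. $\square$

We look for base points at which all parameters except $\psi_1$ are small. The next lemma tests observability there.

**Lemma 8.** *Let $\beta\ne1$, and let $W$ and $Z$ be diagonal matrices of order $n-1$. Suppose that, as $\varepsilon\to0$,*

$$\phi^0=\operatorname{diag}(0,\varepsilon W),\qquad \psi=\operatorname{diag}\bigl(1+O(\varepsilon),\ \varepsilon Z+O(\varepsilon^2)\bigr). \tag{10}$$

*If $((W+Z)S,\ f^TZS)$ is observable, then $(H^0,a^T)$ is observable for all sufficiently small $\varepsilon\ne0$.*

*Proof.* The matrix $\psi U_l$ tends to the nilpotent matrix $e_1e_1^TU_l$. Hence $(I-\beta\psi U_l)^{-1}$ exists and is bounded for small $\varepsilon$.

The vectors $x$ with $a^Tx=0$ are those with $x'=y$ and $x_1=-f^Ty$, where $y\in\mathbb C^{n-1}$. They satisfy $(Ax)_1=0$ and $(Ax)'=Sy$. For such an $x$, write $F_l^0x=x+\sigma$ and $G_l(x+\sigma)=x+\sigma+\theta$. By (4),

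$$\sigma=\phi^0(\alpha L_l\sigma-Ax),\qquad \theta=\psi\bigl(\beta U_l\theta-A(x+\sigma)\bigr).$$

Both $\phi^0Ax$ and $\psi Ax$ are $O(\varepsilon)$, and so $\sigma$ and $\theta$ are $O(\varepsilon)$. Since the first row of $U_l$ is $(0,-f^T)$, we obtain

$$\begin{aligned}
\sigma_1&=0,&\sigma'&=-\varepsilon WSy+O(\varepsilon^2),\\
\theta_1&=-f^T\sigma'-\beta f^T\theta'+O(\varepsilon^2),\qquad&\theta'&=-\varepsilon ZSy+O(\varepsilon^2).
\end{aligned} \tag{11}$$

In particular, $a^T(x+\sigma+\theta)=(1-\beta)f^T\theta'+O(\varepsilon^2)$.

The first-order terms in (11) do not depend on $l$, so weighting by the $E_l$ leaves them unchanged. All quantities are linear in $y$. Thus

$$(H^0x)'=y-\varepsilon N_\varepsilon y,\qquad a^TH^0x=-\varepsilon(1-\beta)\,c_\varepsilon^Ty, \tag{12}$$

where $N_\varepsilon\to(W+Z)S$ and $c_\varepsilon^T\to f^TZS$. The pair $(N_\varepsilon,c_\varepsilon^T)$ is observable for small $\varepsilon$.

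If $x$ were an eigenvector of $H^0$ with $a^Tx=0$, then by (12) $y$ would be an eigenvector of $N_\varepsilon$ with $c_\varepsilon^Ty=0$. Lemma 4 excludes this and completes the proof. $\square$

We can now prove the main result.

**Theorem 9.** *Let $A=I-B\in\mathbb R^{n\times n}$, $n\ge2$, and assume the following.*

1. *$A$ is irreducible and nonsingular.*
2. *The multisplitting (2) is rooted.*
3. *$\alpha\notin\{0,1\}$.*

*Then there is a finite set $\mathcal E\subset\mathbb R$ such that, for every $\beta\notin\mathcal E$ and every $p\in\mathcal P_n$, some real diagonal matrices $\phi$ and $\psi$ give*

$$\det(\lambda I-H)=p(\lambda).$$

*If the multisplitting is graded, one can take $\mathcal E=\{1\}$.*

*Proof.* By Lemma 7, it suffices to construct a base point.

*Step 1: scaling by levels.* Put

$$\phi^0=\varepsilon\operatorname{diag}(0,w_2,\dots,w_n),\qquad \psi=\operatorname{diag}(z_1,\varepsilon z_2,\dots,\varepsilon z_n). \tag{13}$$

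By (4) and (7), $v=\sum_lE_l(\xi^l+\eta^l)$, where

$$\xi^l=e_1+\alpha\phi^0L_l\xi^l,\qquad \eta^l=\psi(\beta U_l\eta^l-A\xi^l). \tag{14}$$

Substitute $\xi_j^l=\varepsilon^{d(j)}x_j^l$, $\eta_j^l=\varepsilon^{d(j)}y_j^l$, and $v_j=\varepsilon^{d(j)}\hat v_j$, and divide row $j$ of (14) by $\varepsilon^{d(j)}$. For $j\ge2$, the matrix entry in position $(j,i)$ then carries the factor $\varepsilon^{1+d(i)-d(j)}$. The exponent is nonnegative whenever the entry is nonzero. For $j=1$, the factor is $\varepsilon^{d(i)}$.

The resulting linear system for $x^l,y^l$ has polynomial coefficients. At $\varepsilon=0$ it reads

$$\begin{aligned}
x_1^l&=1,&x_j^l&=\alpha w_j(L_l^\flat x^l)_j,\\
y_1^l&=-z_1,\qquad&y_j^l&=z_j(B^\flat x^l+\beta U_l^\flat y^l)_j\qquad(j\ge2).
\end{aligned} \tag{15}$$

This system is unit triangular when ordered by levels. Hence $\hat v$ extends analytically to $\varepsilon=0$, where

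$$\hat v_1=1-z_1,\qquad \hat v_j=\alpha w_jm_j+z_jr_j\quad(j\ge2), \tag{16}$$

with

$$m_j=\sum_l(E_l)_{jj}(L_l^\flat x^l)_j,\qquad r_j=\sum_l(E_l)_{jj}(B^\flat x^l+\beta U_l^\flat y^l)_j. \tag{17}$$

The number $m_j$ does not depend on $z$, and $r_j$ involves only those $z_i$ with $d(i)<d(j)$. So at $\varepsilon=0$ the matrix $\partial\hat v/\partial z$ is triangular by levels, with diagonal $-1,r_2,\dots,r_n$.

*Step 2: choice of $w$.* Expanding (15), we find that $m_j$ is the sum, over all shortest paths $j=j_0\to j_1\to\dots\to j_d=1$, of

$$\alpha^{d-1}w_{j_1}\cdots w_{j_{d-1}}\sum_l(E_l)_{jj}\prod_{k=1}^d(L_l)_{j_{k-1}j_k}.$$

Different paths give different monomials. By (2), each nonzero entry of $L_l$ has the sign of the corresponding entry of $B$, so the sum over $l$ has no cancellation. Since the multisplitting is rooted, $m_j$ is a nonzero polynomial in $w$.

Using Lemma 5, fix a real $W=\operatorname{diag}(w_2,\dots,w_n)$ such that $w_jm_j\ne0$ for all $j\ge2$ and $(WS,f^T)$ is observable.

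*Step 3: solution at $\varepsilon=0$.* First let $\beta=1$, and put

$$z^*=(1,-\alpha w_2,\dots,-\alpha w_n).$$

Because $B^\flat-U_l^\flat=L_l^\flat$, the solution of (15) at $z=z^*$ satisfies $y^l=-x^l$. Thus $\hat v=0$ and $r_j=m_j\ne0$.

For general $\beta$, solve (16) for $\hat v=0$ one level after another. This gives a rational function $z(\beta)$ that is regular at $\beta=1$, with $z_1(\beta)=1$ and $z(1)=z^*$. Let $Z(\beta)=\operatorname{diag}(z_2(\beta),\dots,z_n(\beta))$, and consider the pair

$$\bigl((W+Z(\beta))S,\ f^TZ(\beta)S\bigr). \tag{18}$$

At $\beta=1$ it equals $((1-\alpha)WS,\ -\alpha f^TWS)$. This pair is observable, because $\alpha\notin\{0,1\}$ and

$$\mathcal O(WS,f^TWS)=\mathcal O(WS,f^T)\,WS.$$

By rationality, for all but finitely many $\beta$, the vector $z(\beta)$ is defined, all $r_j$ are nonzero, and (18) is observable. Let $\mathcal E$ consist of the exceptional values together with the value 1.

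If the multisplitting is graded, then $\beta$ does not occur in (15). The computation made at $\beta=1$ is then valid for every $\beta$, and $\mathcal E=\{1\}$.

*Step 4: passage to $\varepsilon\ne0$.* Fix $\beta\notin\mathcal E$. The implicit function theorem gives a real solution $z(\varepsilon,\beta)=z(\beta)+O(\varepsilon)$ of $\hat v=0$ at which $\partial\hat v/\partial z$ is nonsingular. The parameters (13) have the form (10), so all $I-\beta\psi U_l$ are nonsingular for small $\varepsilon$.

For $\varepsilon\ne0$, the scalings of Step 1 are invertible. Hence conditions 1 and 2 of Definition 6 hold for small $\varepsilon\neq0$. Condition 3 follows from Lemma 8. $\square$

The parameters just constructed can have both signs, whereas [5] requires them to be positive. We obtain positive ones by moving the base point.

**Theorem 10.** *Under the assumptions of Theorem 9, let $0<\alpha<1$. Then there is a $\delta>0$ such that, whenever $0<|\beta-1|<\delta$, every $p\in\mathcal P_n$ is the characteristic polynomial of $H$ for some parameters with $\phi_i>0$ and $\psi_i>0$ for all $i$.*

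*Proof.* Write $t_j=\alpha\phi_j$ for $j\ge2$, and define $\psi^*(t)$ by

$$\psi_1^*=1,\qquad \psi_j^*=\frac{t_j}{t_j-1}\quad(j\ge2). \tag{19}$$

At $\beta=1$ we have $G_l=(I-\psi U_l)^{-1}(I-\psi+\psi L_l)$. Since $\xi_j^l=t_j(L_l\xi^l)_j$ for $j\ge2$,

$$\bigl((I-\psi^*+\psi^*L_l)\xi^l\bigr)_j=\bigl((1-\psi_j^*)t_j+\psi_j^*\bigr)(L_l\xi^l)_j=0.$$

The first component also vanishes. Thus $v=0$ at $\beta=1$ and $\psi=\psi^*(t)$, wherever $v$ is defined.

In the proof of Theorem 9, the implicit function theorem also applies at $(\varepsilon,\beta)=(0,1)$. It gives an analytic solution $z(\varepsilon,\beta)$, with nonsingular Jacobian matrix, on a rectangle about that point. For $t=\varepsilon\alpha w$, the vector $z$ that corresponds to (19) tends to $z^*$ as $\varepsilon\to0$. By uniqueness, it equals $z(\varepsilon,1)$ for small $\varepsilon$.

Let $\mathcal T$ be the set of real $t$ at which (19) satisfies conditions 1 and 2 of Definition 6 with $\beta=1$. It is defined by the nonvanishing of finitely many rational functions, and it contains $\varepsilon\alpha w$ for small $\varepsilon\ne0$. Hence it contains almost every $t$.

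For $t\in\mathcal T$, the equation $v=0$ has a unique local analytic solution $\psi(t,\beta)$ with $\psi(t,1)=\psi^*(t)$. Implicit differentiation shows that its Taylor coefficients at $\beta=1$ are rational functions of $t$, regular on $\mathcal T$. The same is then true of the coefficients in

$$\det\mathcal O(H^0,a^T)=\sum_{k\ge0}D_k(t)(\beta-1)^k,$$

where $H^0$ is evaluated at $\psi(t,\beta)$.

Choose $\beta_0\notin\mathcal E$ so that $(0,\beta_0)$ lies in the rectangle, and then choose a small $\varepsilon\ne0$. Along $z(\varepsilon,\beta)$, this determinant is analytic on an interval containing 1 and $\beta_0$. By Step 4, it is nonzero at $\beta_0$. Therefore some $D_k$ is not identically zero.

Now choose $t\in\mathcal T$ with $D_k(t)\ne0$ and all $t_j>1$. For $\beta\ne1$ sufficiently close to 1, we obtain a base point with $\phi_2,\dots,\phi_n>0$ and, by (19), with all $\psi_j>0$. Lemma 7 preserves these signs and gives $\phi_1>0$. $\square$

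*Remark 11.* For any fixed $\omega\ne0$, the same conclusions hold for the extrapolated matrix $\omega H+(1-\omega)I$ of Algorithm 7 in [5], again with one inner iteration. This follows from an affine change of the variable $\lambda$.

Rootedness requires the forward sweeps to reach back to the first unknown. The next result has no such requirement. It concerns the fully parallel case $\alpha=\beta=0$, in which

$$H=(I-\psi A)(I-\phi A)$$

for every multisplitting. Put $J_k=\{1,\dots,k\}$ and $J_k'=J_{k-1}\cup\{k+1\}$, and define

$$\Delta_k=\det A[J_k,J_k],\qquad \Gamma_k=\det A[J_k,J_k']\,\det A[J_k',J_k]. \tag{20}$$

**Theorem 12.** *Let $\alpha=\beta=0$ and $n\ge2$. Assume that $\Delta_1,\dots,\Delta_n$ and $\Gamma_1,\dots,\Gamma_{n-1}$ are nonzero. Then every $p\in\mathcal P_n$ is the characteristic polynomial of $H$ for some real diagonal $\phi$ and $\psi$.*

*Proof.* As in [6], we use parameters of widely separated sizes. Here the sizes occur in staggered pairs, so that each coefficient has two leading terms that can cancel. Put

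$$\phi_j=x_j\varepsilon^{-\mu_j},\quad \psi_j=y_j\varepsilon^{-\nu_j},\qquad \mu_j=\Bigl\lceil\frac{n-j}2\Bigr\rceil,\quad \nu_j=1+\Bigl\lfloor\frac{n-j}2\Bigr\rfloor. \tag{21}$$

Let $(x_j,y_j)=(u_j,1)$ if $n-j$ is even and $(x_j,y_j)=(1,u_j)$ if $n-j$ is odd, where $u_j\ne0$.

Let $c_k$ be the sum of the principal minors of $H$ of order $k$. Since $H=\psi(A-\psi^{-1})\phi(A-\phi^{-1})$, the Cauchy–Binet formula gives

$$c_k=\sum_{|R|=|J|=k}\ \prod_{i\in R}\psi_i\prod_{j\in J}\phi_j\ \det(A-\psi^{-1})[R,J]\ \det(A-\phi^{-1})[J,R]. \tag{22}$$

Put $N_k=\sum_{j\le k}(\mu_j+\nu_j)\ge1$. Both sequences of exponents are nonincreasing, so $\hat c_k=\varepsilon^{N_k}c_k$ is analytic at $\varepsilon=0$. At that point, $\psi^{-1}=0$ and $\phi^{-1}=e_ne_n^T/u_n$.

*Case 1.* Let $k<n$ with $n-k$ even. Then $\nu_k>\nu_{k+1}$, while $\mu_k=\mu_{k+1}$ and no other $\mu_j$ has this value. The only terms of (22) that contribute to $\hat c_k$ at $\varepsilon=0$ have $R=J_k$ and $J\in\{J_k,J_k'\}$.

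*Case 2.* Let $n-k$ be odd. The roles of $\mu$ and $\nu$ are exchanged, and the contributing terms have $J=J_k$ and $R\in\{J_k,J_k'\}$.

In both cases, the contributing minors avoid the position $(n,n)$. For $k=n$, the two determinants in (22) become $\Delta_n$ and $\Delta_n-\Delta_{n-1}/u_n$. Setting $\Gamma_n=-\Delta_n\Delta_{n-1}$, we obtain

$$\hat c_k\big|_{\varepsilon=0}=u_1\cdots u_{k-1}\,(u_k\Delta_k^2+\Gamma_k),\qquad k=1,\dots,n. \tag{23}$$

These functions vanish at $u_k=-\Gamma_k/\Delta_k^2\ne0$. Their Jacobian matrix at that point is diagonal and nonsingular.

Write $p(\lambda)=\lambda^n+\sum_{k=1}^n(-1)^kp_k\lambda^{n-k}$. By the implicit function theorem, the equations $\hat c_k=\varepsilon^{N_k}p_k$ have a real solution $u$ for small $\varepsilon>0$. For this solution, $c_k=p_k$ for every $k$. $\square$

## 4. Optimal Parameters and Finite Termination

For the standard splitting $A=I-L-U$, the base points and the map $\Psi$ of Lemma 7 have closed forms. This leads to the following procedure.

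**Algorithm 13** (given $\alpha$, $\beta$, $p\in\mathcal P_n$, a number $\tau>0$, and a vector $\xi$ with $\xi_1=1$). Set

$$\phi_1=\frac1\tau,\qquad \phi_j=\frac{\xi_j}{\alpha(L\xi)_j}\quad(j\ge2), \tag{24}$$

and let $\Psi(u)$ be the diagonal matrix with entries

$$\Psi_j(u)=\frac{\xi_j-u_j}{\bigl(A\xi+\beta U(\xi-u)\bigr)_j}. \tag{25}$$

With $K$ defined by (9), start from $u^{(0)}=0$ and compute $u^{(k+1)}=\tau K(u^{(k)})$. Return $\phi$ and $\psi=\Psi(\lim_ku^{(k)})$.

**Theorem 14.** *Let $A$ be irreducible and nonsingular, with $n\ge2$, and let its standard splitting be graded. Let $\alpha\notin\{0,1\}$ and $\beta\ne1$. Then the following statements hold.*

1. *For almost every $\xi$, every $p\in\mathcal P_n$, and all sufficiently small $\tau>0$, Algorithm 13 converges and gives $\det(\lambda I-H)=p(\lambda)$.*
2. *If $A$ is an $H$-matrix, $0<\alpha<1$, and $0\le\beta<1$, then $\xi$ can be chosen so that all returned parameters are positive for small $\tau$.*

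*Proof.* For $j\ge2$, row $j$ of $L$ is nonzero. Also, $A+\beta U$ has unit diagonal. Hence the denominators in (24), and those in (25) at $u=0$, are nonzero for almost every $\xi$.

Formula (24) says that $\xi$ is the vector defined in (7). The equation $v=u$ is equivalent to

$$(I-\beta\psi U)(\xi-u)=\psi A\xi,$$

and its solution is (25). Thus $v$ has an analytic right inverse near 0, and $(\phi^0,\Psi(0))$ satisfies conditions 1 and 2 of Definition 6.

At this pair, $\det\mathcal O(H^0,a^T)$ is a rational function of $\xi$. The base point constructed in Theorem 9 has

$$\xi_j=\varepsilon^{d(j)}\bigl(\alpha w_jm_j+O(\varepsilon)\bigr)\ne0\qquad(j\ge2).$$

It satisfies $\alpha\phi_j(L\xi)_j=\xi_j$ for $j\ge2$ and $\psi_j((A+\beta U)\xi)_j=\xi_j$ for all $j$. So it belongs to the family (24)–(25), with nonzero denominators. The rational function is therefore not identically zero, and almost every $\xi$ gives a base point. Statement 1 now follows from the proof of Lemma 7.

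For statement 2, take $h>0$ with $|B|h<h$. Perturb and normalize it so that $h_1=1$ and no sum $\sum_{i<j}\pm b_{ji}h_i$ with $j\ge2$ vanishes. Define successively

$$\xi_1=1,\qquad \xi_j=h_j\operatorname{sign}(L\xi)_j\quad(j\ge2).$$

Then $\phi_j>0$ by (24). Moreover,

$$\frac1{\Psi_j(0)}=1-\frac{\bigl((L+(1-\beta)U)\xi\bigr)_j}{\xi_j}\ge1-\frac{(|B|h)_j}{h_j}>0.$$

Positivity persists in a neighborhood of $\xi$, and this neighborhood contains a vector to which statement 1 applies. Since $\psi=\Psi(0)+O(\tau)$, the result follows. $\square$

*Remark 15.* Suppose that Algorithm 13 is stopped at $u^{(1)}=\tau K(0)$. Then the parameters are rational functions of the data, and

$$H=N(0)-K(0)a^T+O(\tau).$$

For $p(\lambda)=\lambda^n$, this gives $\|H^n\|=O(\tau)$. The constants depend on $A$, $\xi$, $\alpha$, and $\beta$.

We now remove irreducibility and determine the optimal spectral radius.

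**Theorem 16.** *Let $A$ be any real nonsingular matrix of order $n$, and let $0<\alpha<1$. The equations and unknowns of (1) can be ordered so that the diagonal is nonzero and, after scaling it to $I$, the standard splitting has the following property.*

*For every $\beta<1$ sufficiently close to 1, there are positive $\phi_i$ and $\psi_i$ such that*

$$H^n=0.$$

*In particular, (3) gives $x^{(n)}=A^{-1}b$ for all $b$ and $x^{(0)}$. If $A$ is an $H$-matrix, the same permutation can be used for the equations and the unknowns, and every $\beta\in[0,1)$ is allowed.*

*Proof.* Since $\det A\ne0$, some row permutation makes the diagonal nonzero. An $H$-matrix needs no such permutation.

Next, use a simultaneous permutation of rows and columns to obtain a block triangular form whose diagonal blocks are irreducible or of order one. Within each larger block, choose a first index and number the indices by level. Every diagonal block is nonsingular, and the standard splitting of each larger block is graded. If $A$ is an $H$-matrix, then so is each block.

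The matrices $L$ and $U$ have the same block triangular form as $A$. Hence so does $H$, and its diagonal blocks are the GUSAOR matrices of the diagonal blocks of $A$.

For a block of order one, take $\phi_i=\psi_i=1$. For a block of order $m\ge2$, assign the polynomial $\lambda^m$ by Theorem 10, or by Theorem 14 in the $H$-matrix case. There are finitely many blocks, so they admit a common interval for $\beta$. The characteristic polynomial of $H$ is then $\lambda^n$, and the Cayley–Hamilton theorem gives $H^n=0$. $\square$

For $M$-matrices with symmetric pattern, neither sweeps nor a special ordering are needed if negative parameters are allowed.

**Theorem 17.** *Let $A$ be an $M$-matrix such that $a_{ij}\ne0$ if and only if $a_{ji}\ne0$. Then there are real diagonal $\phi$ and $\psi$ for which $(I-\psi A)(I-\phi A)$ is nilpotent. If $A$ is irreducible, this product can have any characteristic polynomial in $\mathcal P_n$.*

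*Proof.* Both statements are invariant under simultaneous permutations, and $A$ is a direct sum over the connected components of its graph. The case of order one is immediate. We may therefore assume that $A$ is irreducible, $n\ge2$, and the indices are numbered by level. Then each $J_k$ induces a connected graph, and $k+1$ has a neighbor in $J_k$.

Every principal submatrix of $B$ has spectral radius less than 1, so $\Delta_k\ne0$. Let $(s_{ij})$ be the Schur complement of $A[J_{k-1},J_{k-1}]$ in $A$. With $\Delta_0=1$, we have

$$\Gamma_k=\Delta_{k-1}^2\,s_{k,k+1}\,s_{k+1,k}.$$

By the Neumann series, $-s_{k,k+1}$ is the sum of the products of the entries of $B$ along all walks from $k$ to $k+1$ whose interior vertices lie in $J_{k-1}$. Every product is positive, and such a walk exists. The same holds for $-s_{k+1,k}$. Thus $\Gamma_k>0$, and Theorem 12 applies. $\square$

*Remark 18.* Large parameters cannot always be avoided. For the standard splitting, $I-H=MA$, where the entries of $M$ are polynomials in the parameters and the entries of $A$. If $H$ is nilpotent, then $\det M=1/\det A$. The parameters are therefore unbounded as $A$ approaches a singular matrix.

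## 5. Examples

All examples use the standard splitting and exact calculations.

*Example 1.* Let

$$A=\begin{pmatrix}1&-r\\-r&1\end{pmatrix},\qquad 0<r<1. \tag{26}$$

Take $r=\alpha=\frac12$, $\beta=0$, and $\xi=(1,1)^T$. Formulas (24) and (25) give the base point $\phi_2=4$, $\psi=2I$. Keeping $\phi_2=4$, choose

$$\phi=\operatorname{diag}\bigl(\tfrac{40}3,4\bigr),\qquad \psi=\operatorname{diag}\bigl(\tfrac32,4\bigr).$$

Then

$$H=\begin{pmatrix}-\frac12&\frac34\\[2pt]2&-3\end{pmatrix}\begin{pmatrix}-\frac{37}3&\frac{20}3\\[2pt]-\frac{34}3&\frac{11}3\end{pmatrix}=\begin{pmatrix}-\frac73&-\frac7{12}\\[2pt]\frac{28}3&\frac73\end{pmatrix},\qquad H^2=0.$$

All four parameters exceed $2/(1+\rho(|B|))=\frac43$. Theorem 11 of [5] states its convergence region as necessary and sufficient. This example shows that it is not necessary.

*Example 2.* One real diagonal matrix need not suffice. Take (26) with $\psi=0$ and $0\le\alpha<1$. Then

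$$\det(I-H)=(1-r^2)\phi_1\phi_2,\qquad \operatorname{tr}(I-H)=\phi_1+\phi_2-\alpha r^2\phi_1\phi_2. \tag{27}$$

Nilpotency requires these numbers to be 1 and 2, respectively. It follows that

$$(\phi_1-\phi_2)^2=\frac{r^2\bigl((2-\alpha)^2r^2-4(1-\alpha)\bigr)}{(1-r^2)^2},$$

which is impossible for small $r>0$.

The same matrix shows that Theorem 9 cannot include $\alpha=\beta=1$. In that case, $H$ is a product of relaxations of the unknowns $1,2,2,1$. After a cyclic shift of the factors, the two relaxations of unknown $i$ merge into one with parameter $\omega_i=\phi_i+\psi_i-\phi_i\psi_i$. Thus (27) holds with $\alpha=1$ and with $\omega_i$ in place of $\phi_i$.

For $r=\frac12$, the polynomial $(\lambda-1)^2+\frac34$ would require $\omega_1\omega_2=1$ and $\omega_1+\omega_2=\frac14$. These equations have no real solution.

*Example 3.* Irreducibility alone is not enough in Theorem 9. Let $A=I-\frac12C$, where $C$ is the permutation matrix of a directed cycle of length 10. Number the vertices so that the cycle alternates between $\{1,\dots,5\}$ and $\{6,\dots,10\}$. Then $L^2=U^2=0$.

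By (4), $h_{ij}$ can be nonzero only if $j$ lies at most four arcs ahead of $i$. Hence $h_{ij}h_{ji}=0$ for $i\ne j$, and

$$\operatorname{tr}H^2=\sum_ih_{ii}^2\ge0$$

for all real parameters. The polynomial $\lambda^8(\lambda^2+1)$ is therefore never attained.

This includes $\alpha=\beta=0$, so the symmetric pattern cannot be dropped from the last statement of Theorem 17. On the other hand, if the same cycle is numbered by level, Theorem 14 attains every polynomial in $\mathcal P_{10}$ with positive parameters.

## 6. Conclusions

When optimality is measured by the spectral radius and the ordering may be chosen, the question raised in [5] has a uniform answer for the standard splitting. The optimal value is zero for every real nonsingular matrix, and it is attained with positive relaxed parameters and $0<\alpha,\beta<1$. For irreducible matrices and rooted multisplittings, the whole spectrum can be prescribed, subject to the restrictions on $\alpha$ and $\beta$ in Theorem 9. Two weighted Jacobi steps with real weights achieve the same for irreducible $M$-matrices with symmetric pattern.

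These results give no uniform bound on the intermediate errors or on the effect of rounding, and they do not cover delayed iterates. A practical choice of the parameters should therefore be based on a norm of $H^k$ or on a bounded parameter range. We have not determined for which matrices spectral radius zero is attainable when $\alpha=\beta=1$.
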